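# Limits of never-worse learning with privileged information in latent linear-Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In latent linear-Gaussian time series whose representation is known up to a linear transform, composing stepwise regressions is never worse than ordinary least squares (OLS). Jung and Johansson (2022) conjectured that this theory extends to directed acyclic graphs (DAGs). We determine how far it does, for a known DAG with $d$-dimensional states, isotropic Gaussian noise and maximum in-degree $p$. With $m\ge(p+1)d+3$ samples, the stepwise learner is never worse than OLS if and only if the parent set of every non-baseline node meets every directed path from baseline to outcome. On these graphs it reduces to the time-series learner. In a range of smaller sample sizes, we exhibit graphs of in-degree two on which its excess risk is exponentially larger than that of OLS, although every regression is correctly specified and overdetermined. For arbitrary learners, one edge decides the question. If the baseline is a parent of the outcome, OLS is the only learner that is never worse than OLS at every design and test point. Otherwise, there is a learner with this guarantee that is also asymptotically efficient.

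## 1 Introduction

Training data often describe what happened between a baseline and an outcome. A patient's first examination may be followed by laboratory tests, imaging and changes of medication before the outcome is recorded. Such variables are *privileged* (Vapnik and Vashist, 2009): a model may learn from them, but must predict from the baseline alone.

Karlsson et al. (2022) found a setting in which using them carries no risk. In a linear-Gaussian Markov time series, regressing each state on the previous one and composing the fits is never worse than regressing the outcome on the baseline. Jung and Johansson (2022) extended this method, *learning using privileged time series* (LuPTS), to nonlinear observations of a latent system. The guarantee holds at finite sample sizes and for every value of the unknown parameters.

Intermediate variables seldom form a single Markov chain. Effects arrive with delays, travel along parallel routes, or bypass the recorded variables. In their discussion, Jung and Johansson conjecture that their theory carries over to DAGs connecting the baseline to the outcome. There is good asymptotic evidence, since composing nodewise regressions is asymptotically efficient on every linear-Gaussian DAG (Guo and Perković, 2022). The conjecture is informal. It can be read as a claim about this algorithm or about the existence of some algorithm, and we treat both readings.

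**Contributions.** We work in the DAG version of their latent linear-Gaussian model (Section 2). Given at least $(p+1)d+3$ samples, we characterize the graphs on which nodewise regression is never worse than OLS, and give a quantitative lower bound for every other graph (Section 3.1). In particular, the guarantee fails on a graph with four nodes. We then show that, at smaller sample sizes, variance can compound exponentially with the horizon (Section 3.2). Finally, we characterize the graphs on which any learner can be both asymptotically efficient and never worse than OLS at every design and test point (Section 3.3).

## 2 Prediction and privileged information on a graph

Let $G$ be a known DAG on $\{0,\dots,n\}$, with edges pointing from smaller to larger labels. Node $0$ is the baseline, node $n$ is the outcome, and the remaining nodes are privileged. All paths are directed, and every node lies on a path from $0$ to $n$. We write $\mathrm{pa}(j)$ for the parents of $j$ and $p$ for the maximum in-degree.

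**Assumption 1 (Latent linear-Gaussian DAG).** The states $Z_0,\dots,Z_{n-1}\in\mathbb R^d$ and the outcome $Y=Z_n\in\mathbb R$ satisfy
$$Z_j=\sum_{k\in\mathrm{pa}(j)}A_{kj}^\top Z_k+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,\sigma_j^2I),\qquad j=1,\dots,n,$$
where $Z_0,\epsilon_1,\dots,\epsilon_n$ are independent. We observe $Y$ and $X_j=\Psi(Z_j)$ for $j<n$. The map $\Psi$ has a left inverse $\Phi$, and the learner knows $B\Phi$ for some matrix $B$ with independent columns. The *parameters* $A_{kj}$ and $\sigma_j>0$ are unknown and unrestricted.

When $G$ is a path, this is the setting of Theorem 1 of Jung and Johansson (2022). Our constructions are unaffected by $B$ (Appendices A and D), and our lower bounds allow the learner to know $\Phi$. We therefore work directly with the latent states.

### 2.1 Safe learning

The training set has $m$ samples, and $\mathbf Z_j$ denotes the $m$-row data matrix of node $j$, with $\mathbf Y=\mathbf Z_n$. The *design* $\mathbf Z_0$ is always assumed to have rank $d$. Unrolling the system gives
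$$Y=\theta^\top Z_0+\sum_{j=1}^n\tau_j^\top\epsilon_j,\qquad V:=\mathrm{Var}(Y\mid Z_0)=\sum_{j=1}^n\sigma_j^2\|\tau_j\|^2,$$
where $\tau_j$ is the total effect of node $j$ on $Y$ and $\tau_n=1$. A learner $\mathscr A$ returning $\hat h$ has expected squared-error risk $V+\mathcal E(\mathscr A)$. Here
$$\mathcal E(\mathscr A)=\mathbb E\big[(\hat h(z)-\theta^\top z)^2\big]$$
is the excess risk and $z$ is the baseline state at test time.

The classical learner $\mathscr A_C$ is OLS:
$$\hat h_C(z)=u^\top\mathbf Y,\qquad u:=\mathbf Z_0(\mathbf Z_0^\top\mathbf Z_0)^{-1}z,\qquad \mathcal E(\mathscr A_C)=V\,\mathbb E\|u\|^2 .$$
A *design law* is a joint law of $(\mathbf Z_0,z)$, independent of the noise, with $0<\mathbb E\|u\|^2<\infty$. This covers i.i.d. baselines for which OLS has finite risk, as well as a fixed design with a fixed $z\neq0$.

**Definition 1.** A learner is *safe* at sample size $m$ if $\mathcal E(\mathscr A)\le\mathcal E(\mathscr A_C)$ for all parameters, all fixed designs and all fixed test points.

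A safe learner is therefore never worse than OLS under any design law.

## 3 Never-worse learning with graph-structured privileged information

**Recursive learning.** The recursive learner $\mathscr A_G$ regresses each node on its parents by least squares, obtaining estimates $\hat A_{kj}$. It predicts by propagating the test point through the graph:
$$\hat z_0=z,\qquad \hat z_j=\sum_{k\in\mathrm{pa}(j)}\hat A_{kj}^\top\hat z_k,\qquad \hat h_G(z)=\hat z_n .$$
It is almost surely well defined for $m\ge pd$. On a path it is generalized LuPTS.

### 3.1 Graphs on which recursive learning is safe

**Definition 2.** $G$ is *sequential* if, for every $j\ge1$, the set $\mathrm{pa}(j)$ meets every path from $0$ to $n$.

The condition can be checked with one graph search per node. Put
$$m_0=(p+1)d+3,\qquad \delta_m=\bigg[\Big(1+\frac{d}{\sqrt{m-m_0+1}}\Big)^{n-1}-1\bigg]^2\quad(m\ge m_0).$$
For fixed $G$ and $d$, we have $\delta_m=O(1/m)$.

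**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $G$ is sequential and $m\ge pd$, then $\mathscr A_G$ is safe. Moreover, there are sets of nodes $F_1=\{0\},F_2,\dots,F_n$, determined by $G$, such that $\mathscr A_G$ almost surely equals LuPTS applied to the series $Z_{F_1},\dots,Z_{F_n},Y$.*

*(ii) If $G$ is not sequential and $m\ge m_0$, then under every design law,*
$$1+\frac dm\Big(1-\frac{pd}m\Big)\;\le\;\sup_{\text{parameters}}\frac{\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\;\le\;1+\delta_m .$$

*Proof sketch.* OLS weights the noise of every node by the same vector $u\in\mathbb R^m$. The recursive learner weights the noise of node $j$ by a vector $w_j$, the shortest one that reproduces its predictions for the parents of $j$. On a sequential graph, each $w_j$ is an orthogonal projection of $w_{j-1}$, so the weights can only shrink.

On any other graph, some path from $0$ to $n$ avoids a parent set. We make this path nearly noiseless up to a suitable node $k$, which forces $w_k$ to equal $u$ plus an orthogonal vector in the limit. A second parent of $k$ forces that vector to be nonzero. Appendices A and B give the full proof.

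**Remarks.** For $m\ge m_0$, the guarantee extends only to graphs on which the algorithm is already a time-series algorithm, with possibly overlapping states. On every other graph, no sample size restores it uniformly over the parameters.

### 3.2 Compounding variance

On a fixed graph, the loss in Theorem 1 is of order $1/m$. When the horizon grows and data are scarce, it can be far larger.

**Theorem 2.** *Let Assumption 1 hold with all $A_{kj}=0$ and all $\sigma_j=1$, and fix any design law.*

*(i) Let $n\ge6$ be even. Let $G$ be the autoregression with lags two and three, $\mathrm{pa}(j)=\{\max(j-2,0),\max(j-3,0)\}$, with the irrelevant node $n-1$ deleted. For $m\ge2d+2$,*
$$\frac{\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\ge\Big(1-\frac{2d}m\Big)\lambda^{n/2-2},\qquad \lambda=\frac{d^2}{m(m-2d-1)} .$$
*Here $\lambda>1$ whenever $m\le(1+\sqrt2)d$.*

*(ii) For all $p,T\ge2$, there is a graph with in-degree $p$ and $T$ privileged layers of at most $p^2$ nodes each such that, for $m\ge pd+2$,*
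$$\frac{\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\ge\frac{pd}m\Big(1-\frac{pd}m\Big)\lambda_p^{\,T-1},\qquad \lambda_p=\frac{(p-1)d\,(m-1)}{m\,(m-pd-1)} .$$
*Here $\lambda_p>1$ whenever $m\le(2p-1)d$.*

*Proof sketch.* If the parents of a node have different weight vectors, the node's own weight vector must reconcile them. This adds variance in proportion to their disagreement, and that variance becomes disagreement at the next step. Appendix C computes the growth factors.

**Remarks.** With $d=50$, $m=110$ and $n=40$, the ratio in (i) exceeds $10^6$. With lags one and two and the same $d$, $m$ and $n$, it is at most one for all parameters, by Theorem 1(i). Part (ii) shows that, for large $p$, the growth persists with almost two samples per regressor.

Exactly zero coefficients are not essential. For fixed standardized noise, the prediction error is almost surely continuous at any given parameter. By Fatou's lemma, the risk ratio is lower semicontinuous, so the failures in Theorems 1 and 2 hold on open sets of parameters.

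### 3.3 Limits for arbitrary learners

We next ask whether another algorithm can recover the guarantee. OLS is trivially safe, so the question is how much a safe learner can gain. Since $\mathscr A_G$ is the maximum-likelihood estimator, we use it as the asymptotic benchmark.

**Definition 3.** A sequence of learners, one for each $m$, is *efficient* if
$$\limsup_{m\to\infty}\frac{\mathcal E(\mathscr A)-\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\le0$$
for every fixed parameter, every $z\ne0$ and every sequence of fixed designs for which $\mathbf Z_0^\top\mathbf Z_0/m$ has a positive definite limit.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Suppose that $0\to n$ is an edge. Then every safe learner, biased or not, agrees with OLS almost surely at every design and test point. If, in addition, some node $i\ge1$ does not have $0$ as a parent, then there are fixed parameters at which $\limsup_m\mathcal E(\mathscr A_G)/\mathcal E(\mathscr A_C)$ is arbitrarily small.*

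*(ii) Suppose that $0\to n$ is not an edge. Then there is an efficient sequence of safe, unbiased learners whose predictions are linear in $z$. For $m\ge5m_0$, they are strictly better than OLS at every parameter, design and $z\neq0$.*

*Proof sketch.* A direct edge embeds the estimation of a single normal mean, for which OLS is admissible. A safe learner must equal OLS in this submodel. All parameters have the same null sets, so it must equal OLS everywhere.

Without a direct edge, regressing $Y$ on its parents gives a strict gain. We estimate this gain conservatively from a bounded amount of data and spend part of it to cover the possible loss of $\mathscr A_G$. Appendix D gives the construction and the full proof.

If $0$ is a parent of every other node, then $\mathscr A_G=\mathscr A_C$ by Lemma 1 below. This gives the following characterization.

**Corollary 1.** *Under Assumption 1, an efficient sequence of safe learners exists if and only if the baseline is not a parent of the outcome or is a parent of every other node.*

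**Remark.** For learners that are unbiased given $(\mathbf Z_0,z)$, the uniqueness in Theorem 3(i) needs only the averaged guarantee used by Jung and Johansson. If such a learner is never worse than OLS under one design law, it equals OLS almost surely under that law (Appendix D.1). For biased learners, we need the pointwise requirement of Definition 1, because Stein shrinkage can reduce averaged risk without any privileged information.

## 4 Examples

The table applies Theorems 1 and 3 to common structures, for $m\ge m_0$.

| Graph | Is $\mathscr A_G$ safe? | Can safe learners be efficient? |
|---|---|---|
| Autoregression with lags $1,\dots,k$ | Yes | Yes |
| Layers, each fully connected to the next | Yes | Yes |
| Branches $0\to1\to2\to4$ and $0\to3\to4$ | No | Yes |
| Autoregression of Theorem 2(i) | No | Yes |
| Path with an added edge $0\to n$, for $n\ge3$ | No | No, only OLS is safe |

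Karlsson et al. (2022) use the last graph in their experiments, to study the bias caused by ignoring a direct effect. Our results show that modelling the direct effect correctly does not bring the guarantee back. On this graph, privileged information can reduce asymptotic excess risk by an arbitrarily large factor, yet a safe learner cannot use it.

## 5 Related work

The closest results are the finite-sample guarantees of Karlsson et al. (2022) and Jung and Johansson (2022) for paths, and the asymptotic efficiency theorem of Guo and Perković (2022), which covers general DAGs. Maximum-likelihood estimation by nodewise regression is classical (Wermuth, 1980). The use of intermediate variables to gain precision goes back to Cox (1960); see also Ramsahai (2012).

Henckel et al. (2022) give graphical criteria for comparing the asymptotic variances of adjustment estimators. The finite-sample comparisons we know of beyond paths concern particular small graphs. Gupta et al. (2021) study a confounder–mediator graph and prove dominance above a sample size that depends on the parameters. Kuipers and Moffa (2022) show that finite-sample rankings of estimators on a binary v-structure depend on the parameters. Our results concern all DAGs of Section 2 and dominance that is uniform in the parameters.

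We borrow several tools. Writing regression predictions through minimum-norm calibrated weights is standard (Deville and Särndal, 1992; Chattopadhyay and Zubizarreta, 2023), and Rutgers and Singh (2026) relate regression and balancing weights over several time periods. Theorem 3(i) rests on the admissibility of the usual estimator of a normal mean (Blyth, 1951; Hodges and Lehmann, 1951). The rotation in Theorem 3(ii) is a form of Gaussian data splitting, in the spirit of Rasines and Young (2023).

## 6 Discussion

We have identified two boundaries for the never-worse guarantee under Assumption 1. For recursive learning with $m\ge m_0$, the guarantee holds exactly on sequential graphs. For arbitrary learners, safety is compatible either with full asymptotic efficiency or with no gain at all, according to whether the direct edge is absent or present.

The impossibility result concerns exact safety. On a fixed graph, a user who accepts a relative loss of $O(1/m)$ can use $\mathscr A_G$. Theorem 2 shows that this advice can fail badly for long horizons and small samples. We do not claim that its sample-size ranges are the widest possible. The learner of Theorem 3(ii) establishes existence, and its constants are not tuned for practice. Unknown graphs and misspecified representations are outside our analysis.

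# Appendix

The pair $(\mathbf Z_0,z)$ is fixed unless stated otherwise. Let $\mathbf N_j$ be the noise matrix of node $j$, and let $\mathbf W_j=[\mathbf Z_k]_{k\in\mathrm{pa}(j)}$. We write $H(M)$ for the orthogonal projection onto the column space $\mathrm{col}(M)$, and $H_j=H(\mathbf W_j)$. For a random vector, $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$.

Under every parameter, the non-baseline data have an everywhere positive joint density. In particular, $\mathbf W_j$ has full column rank almost surely when $m\ge pd$. We use two standard facts about a $\nu\times r$ standard Gaussian matrix $M$:
$$\mathbb E H(M)=\frac r\nu I\quad(\nu\ge r),\qquad \mathbb E(M^\top M)^{-1}=\frac{I}{\nu-r-1}\quad(\nu\ge r+2).$$

## A Weights of the recursive learner

Call $w\in\mathbb R^m$ *calibrated at $k$* if $\mathbf Z_k^\top w=\hat z_k$. Let $w_0=u$. For $j\ge1$, let
$$w_j=\mathbf W_j(\mathbf W_j^\top\mathbf W_j)^{-1}\hat z_{\mathrm{pa}(j)} .$$
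This is the unique vector in $\mathrm{col}(\mathbf W_j)$ that is calibrated at all parents of $j$. If $w$ is any vector calibrated at all parents of $j$, then $w_j=H_jw$.

**Lemma 1.** *For $m\ge pd$, each $w_j$ is calibrated at $j$, and*
$$\hat z_j=\sum_{k\in\mathrm{pa}(j)}A_{kj}^\top\hat z_k+\mathbf N_j^\top w_j\quad(j\ge1),\qquad \hat h_G(z)-\theta^\top z=\sum_{j=1}^n\tau_j^\top\mathbf N_j^\top w_j.\tag{1}$$
*If the weights are square integrable, then $\mathscr A_G$ is unbiased and*
$$\mathcal E(\mathscr A_G)=\sum_{j=1}^n\sigma_j^2\|\tau_j\|^2\,\mathbb E\|w_j\|^2.\tag{2}$$

*Proof.* We have $\mathbf Z_0^\top u=z$, and the least-squares formula gives $\hat z_j=\mathbf Z_j^\top w_j$. Substituting $\mathbf Z_j=\sum_k\mathbf Z_kA_{kj}+\mathbf N_j$ gives the first identity in (1). Unrolling gives the second. Since $w_j$ depends only on $\mathbf N_1,\dots,\mathbf N_{j-1}$, the summands are martingale differences, and (2) follows. ∎

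Thus $u$ is the shortest solution of $\mathbf Z_0^\top w=z$, and $w_j$ is the shortest solution of $\mathbf Z_k^\top w=\mathbf Z_k^\top w_k$ for $k\in\mathrm{pa}(j)$. Multiplying these equations by $B$ does not change their solutions. Hence $\mathscr A_G$, computed from $B\Phi$ with pseudo-inverses, does not depend on $B$. This is the DAG analogue of Lemma 1 of Jung and Johansson (2022).

**Lemma 2.** *Let $m\ge m_0$. For every parameter and every $k\ge1$, we can write $w_k=H_k(u+y_k)$ with $y_k\perp u$ and $\mathbb E\|y_k\|^2\le\delta_m\|u\|^2$. In particular, $\mathbb E\|w_k\|^2\le(1+\delta_m)\|u\|^2$.*

*Proof.* Put $v_j=w_j-u$. If $0$ is the only parent of $k$, take $y_k=0$. Otherwise, write the data of the non-baseline parents of $k$ as
$$\mathbf W=\mathbf Z_0\Theta+\mathbf R,\qquad \mathbf R=\sum_a\xi_ab_a^\top .$$
Here $\xi_a$ ranges over the standardized noise columns of the nodes $j(a)\in\{1,\dots,k-1\}$, and $\Theta$ and the $b_a$ are deterministic. By (1), the predictions for these parents equal $\mathbf W^\top u+\Delta$, where
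$$\Delta=\sum_ab_a\,\xi_a^\top v_{j(a)}.$$

Let $\Pi=I-H(\mathbf Z_0)$ and $S=\mathbf R^\top\Pi\mathbf R$, which is almost surely invertible. Set $y_k=\Pi\mathbf RS^{-1}\Delta$. Then $\mathbf Z_0^\top y_k=0$ and $\mathbf W^\top y_k=\Delta$. So $y_k\perp u$, and $u+y_k$ is calibrated at all parents of $k$. This gives $w_k=H_k(u+y_k)$. Also, $\|y_k\|=\|S^{-1/2}\Delta\|$.

Fix $a$, and let $Q_a$ project onto the orthogonal complement of $\mathrm{col}[\mathbf Z_0,\ \mathbf R-\xi_ab_a^\top]$. For every vector $x$,
$$\|\Pi\mathbf Rx\|\ge\|Q_a\mathbf Rx\|=|b_a^\top x|\,\|Q_a\xi_a\|.$$
Hence $\|S^{-1/2}b_a\|\le1/\|Q_a\xi_a\|$.

Condition on all noise columns other than $\xi_a$. This fixes $v=v_{j(a)}$ and $Q_a$, whose rank is some $\nu\ge m-(p+1)d\ge3$. Splitting $\xi_a$ along $Q_a$ and its complement gives
$$\mathbb E\frac{(\xi_a^\top v)^2}{\|Q_a\xi_a\|^2}=\frac{\|Q_av\|^2}\nu+\frac{\|(I-Q_a)v\|^2}{\nu-2}\le\frac{\|v\|^2}{m-m_0+1}.$$
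Each of the nodes $1,\dots,k-1$ has $d$ noise columns. With $c=d/\sqrt{m-m_0+1}$, Minkowski's inequality yields
$$\|y_k\|_{L^2}\le c\sum_{1\le j<k}\|v_j\|_{L^2}.$$
Finally, $v_k=-(I-H_k)u+H_ky_k$, so $\|v_k\|\le\|u\|+\|y_k\|$. By induction, $\|v_k\|_{L^2}\le(1+c)^{k-1}\|u\|$ and $\|y_k\|_{L^2}\le((1+c)^{k-1}-1)\|u\|$. ∎

## B Proof of Theorem 1

### B.1 Sequential graphs

Let $L_j$ be the set of nodes $v<j$ that have a child $\ge j$. Then $\mathrm{pa}(j)\subseteq L_j\subseteq L_{j-1}\cup\{j-1\}$. Also, if $v<l\le j$ and $v\in L_j$, then $v\in L_l$.

Let $F_j$ consist of those $v\in L_j$ for which some path from $0$ to $v$ meets $L_j$ only in $v$. We call such a path a *witness*. Note that $F_1=\{0\}$.

**Claim 1.** $F_j\subseteq\mathrm{pa}(j)$.

Take a witness for $v\in F_j$, extend it to a child $\ge j$ of $v$, and continue to $n$. Since $G$ is sequential, this path meets $\mathrm{pa}(j)$. Its nodes before $v$ lie outside $L_j$, and its nodes after $v$ are $\ge j$. Hence $v\in\mathrm{pa}(j)$.

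**Claim 2.** If $F_j\ne L_j$, then $j\ge2$ and $F_j=F_{j-1}$.

Take $v\in L_j\setminus F_j$. The trivial path is a witness for $0$, so $1\le v\le j-1$. We show that $F_l=F_v$ for all $v\le l\le j$.

Let $f\in F_v$ and take a witness. Its nodes other than $f$ are smaller than $v$ and outside $L_v$, so they are outside $L_l$ and $L_j$. By Claim 1, the witness extends along the edge $f\to v$. Since $v\notin F_j$, the extended path meets $L_j$ before $v$, and it can do so only at $f$. Thus $f\in L_j$, hence $f\in L_l$, and the same witness shows $f\in F_l$.

Conversely, let $g\in F_l$ and take a witness. It meets $L_v$: at $g$ if $g<v$, and otherwise at its last node smaller than $v$. Its first node in $L_v$ belongs to $F_v\subseteq L_l$, and so equals $g$. Hence $g\in F_v$, which proves the claim.

Let $P_j$ project onto $\mathrm{col}[\mathbf Z_k]_{k\in F_j}$. We prove by induction on $j\ge1$ that
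$$w_j=P_jw_{j-1},\quad\text{and $w_j$ is calibrated at every node of }L_j\cup\{j\}.$$
The vector $w_{j-1}$ is calibrated on $L_j$. For $j=1$ this holds because $L_1=\{0\}$, and for $j>1$ it follows from the induction hypothesis. Therefore $w'=P_jw_{j-1}$ is calibrated on $F_j$. If $F_j\ne L_j$, then $P_j=P_{j-1}$ by Claim 2, so $w'=w_{j-1}$. In both cases, $w'$ is calibrated on all of $L_j$, and hence on $\mathrm{pa}(j)$. By Claim 1, $w'\in\mathrm{col}(\mathbf W_j)$. Thus $w'=w_j$, and Lemma 1 gives calibration at $j$.

It follows that $\|w_j\|\le\|u\|$ for all $j$, so (2) gives safety. Moreover,
$$\hat h_G(z)=z^\top(\mathbf Z_0^\top\mathbf Z_0)^{-1}\mathbf Z_0^\top P_2\cdots P_n\mathbf Y,$$
which is the composition of the stepwise regressions along $Z_{F_1},\dots,Z_{F_n},Y$. ∎

### B.2 Non-sequential graphs

In this subsection, expectations include the design law. The upper bound follows from (2) and Lemma 2.

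**Construction.** Choose a node $i\ge1$ and a path $P$ from $0$ to $n$ that avoids $\mathrm{pa}(i)$. Then $i\notin P$. Follow a path from $i$ to $n$ until it first meets $P$, at a node $k$. Let $Q$ be the part of this path before $k$, and let $q$ be the last node of $Q$, possibly $i$ itself. Let $k'$ precede $k$ on $P$.

Give the edges of $P$ and $Q$ the coefficient $I$, except that the last edge of $P$ gets the first unit vector. Give all other edges, including $q\to k$, the coefficient zero. Set $\sigma_j=\eta$ on $(P\cup Q)\setminus\{0,i,k\}$ and $\sigma_j=1$ elsewhere. Then $\|\tau_j\|=1$ on $P\setminus\{0\}$ and $\tau_j=0$ off $P$, so
$$\frac{\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\ge\frac{\mathbb E\|w_k\|^2}{(1+n\eta^2)\,\mathbb E\|u\|^2}.\tag{3}$$

**Passing to the limit.** Let $\eta\to0$ with the standardized noise fixed. Lemma 2 bounds all weights in $L^2$, uniformly in $\eta$. By (1), in probability,
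$$\mathbf Z_{k'}\to\mathbf Z_0,\qquad \hat z_{k'}\to z,\qquad \mathbf Z_q\to\mathbf N_i,\qquad \hat z_q-\mathbf N_i^\top w_i\to0 .$$
The parents of $i$ lie outside $P\cup Q$. So $\mathbf W_i$ is a standard Gaussian matrix with at most $pd$ columns, independent of $(\mathbf Z_0,z)$.

The tuple $(\mathbf Z_0,z,\mathbf W_i,w_i)$ is tight and independent of $\mathbf N_i$. Along a subsequence it converges in law to a tuple $(\mathbf Z_0,z,\mathbf W_i,w)$, independent of $\mathbf N_i$. By continuous mapping, $w\in\mathrm{col}(\mathbf W_i)$ almost surely.

Let $f(M,t)=\min\{\|x\|^2:M^\top x=t\}$. This function is nonnegative, and is continuous where $M$ has full column rank. Since $w_k$ is calibrated at $k'$ and $q$,
$$\|w_k\|^2\ge f\big([\mathbf Z_{k'},\mathbf Z_q],(\hat z_{k'},\hat z_q)\big).$$
Fatou's lemma for convergence in law gives, along the subsequence,
$$\liminf\mathbb E\|w_k\|^2\ge\mathbb E f\big([\mathbf Z_0,\mathbf N_i],(z,\mathbf N_i^\top w)\big).\tag{4}$$

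**Bounding the limit.** Suppose $\mathbf Z_0^\top x=z$ and $\mathbf N_i^\top x=\mathbf N_i^\top w$. Then $x-u\perp u$, and
$$\|x\|^2=\|u\|^2+\|x-u\|^2\ge\|u\|^2+\|H(\mathbf N_i)(w-u)\|^2 .$$
By independence, and because $w\in\mathrm{col}(\mathbf W_i)$,
$$\mathbb E\|H(\mathbf N_i)(w-u)\|^2=\frac dm\,\mathbb E\|w-u\|^2\ge\frac dm\,\mathbb E\|(I-H_i)u\|^2\ge\frac dm\Big(1-\frac{pd}m\Big)\mathbb E\|u\|^2 .$$
Together with (3) and (4), this proves the lower bound. ∎

## C Proof of Theorem 2

Here $\mathbf Z_j=\mathbf N_j$ for $j\ge1$. By (1), $\mathcal E(\mathscr A_G)=\mathbb E\|w_n\|^2$, while $\mathcal E(\mathscr A_C)=\|u\|^2$. It suffices to prove the bounds for fixed $(\mathbf Z_0,z)$ and then integrate.

### C.1 Lags two and three

Let $D_j=\mathbb E\|w_j-w_{j-1}\|^2$. We have $w_1=w_2=w_3=u$ and $w_4=H([\mathbf N_1,\mathbf N_2])u$. Hence $D_4=(1-2d/m)\|u\|^2$.

Each $w_j$ depends only on $\mathbf N_1,\dots,\mathbf N_{j-2}$. For even $j\ge6$, put
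$$H=H(\mathbf N_{j-3}),\qquad \Pi=I-H,\qquad \mathbf N=\mathbf N_{j-2},\qquad \Delta=w_{j-2}-Hw_{j-3}.$$
Then
$$w_j=Hw_{j-3}+\Pi\mathbf N(\mathbf N^\top\Pi\mathbf N)^{-1}\mathbf N^\top\Delta,$$
because the right side lies in $\mathrm{col}(\mathbf W_j)$ and is calibrated at both parents.

Condition on $\mathbf N_1,\dots,\mathbf N_{j-3}$ and $\Pi\mathbf N$. The only remaining randomness in $w_j$ is $(H\mathbf N)^\top\Delta\sim\mathcal N(0,\|H\Delta\|^2I_d)$. The conditional covariance of $w_j$ therefore has trace
$$\|H(w_{j-2}-w_{j-3})\|^2\;\mathrm{tr}\,(\mathbf N^\top\Pi\mathbf N)^{-1}.$$
Given $\mathbf N_1,\dots,\mathbf N_{j-3}$, the second factor has mean $d/(m-2d-1)$. The projection $H$ is independent of $(w_{j-2},w_{j-3})$, so the first factor has mean $(d/m)D_{j-2}$. The expected trace is thus $\lambda D_{j-2}$.

For $j\le n-2$, the conditioning fixes $w_{j-1}$, so $D_j\ge\lambda D_{j-2}$. For $j=n$, we obtain
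$$\mathbb E\|w_n\|^2\ge\lambda D_{n-2}\ge\lambda^{n/2-2}D_4.$$
Finally, $m\le(1+\sqrt2)d$ implies $m(m-2d)\le d^2$, and hence $\lambda>1$. ∎

### C.2 Layered graphs

Put $\gamma=pd/m$ and $\kappa=\gamma(m-1)/(m-pd-1)$, so that $\lambda_p=(1-1/p)\kappa$.

**Lemma 3.** *Let $m\ge pd+2$, and let $N_1,\dots,N_p$ be independent $m\times d$ standard Gaussian matrices. Fix $x_1,\dots,x_p\in\mathbb R^m$, with mean $\bar x$ and dispersion $D=p^{-1}\sum_c\|x_c-\bar x\|^2$. The shortest $w$ with $N_c^\top w=N_c^\top x_c$ for all $c$ satisfies*
$$\mathbb Ew=\gamma\bar x,\qquad \mathbb E\|w\|^2=\gamma\|\bar x\|^2+\kappa D .$$

*Proof.* Let $W=[N_1,\dots,N_p]$ and $S=W^\top W$. Then $w=\sum_cM_cx_c$, where $M_c=W(S^{-1})_{\cdot c}N_c^\top$ and $(S^{-1})_{\cdot c}$ is the $c$-th block column. We have $\mathrm{tr}\,M_c=d$, $\sum_cM_c=H(W)$ and $H(W)M_c=M_c$.

The inverse of $(S^{-1})_{cc}$ is Wishart with $m-(p-1)d$ degrees of freedom. The block $S_{cc}$ is the sum of this matrix and an independent Wishart matrix with $(p-1)d$ degrees of freedom. Therefore
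$$\mathbb E\,\mathrm{tr}(M_c^\top M_c)=\mathbb E\,\mathrm{tr}\big((S^{-1})_{cc}S_{cc}\big)=d+\frac{(p-1)d^2}{m-pd-1}=:m\alpha .$$
By rotation invariance and exchangeability, $\mathbb EM_c=(d/m)I$, $\mathbb EM_c^\top M_c=\alpha I$, and $\mathbb EM_{c'}^\top M_c=\alpha'I$ for a common $\alpha'$ when $c'\ne c$. Summing over $c'$ gives $\alpha+(p-1)\alpha'=d/m$, and hence $p(\alpha-\alpha')=\kappa$. Thus $\mathbb Ew=\gamma\bar x$ and
$$\mathbb E\|w\|^2=p(\alpha-\alpha')D+p\big(\alpha+(p-1)\alpha'\big)\|\bar x\|^2=\kappa D+\gamma\|\bar x\|^2.\qquad∎$$

We connect the layers in the pattern of a de Bruijn graph. The privileged nodes are $(t,a,b)$ with $1\le t\le T$ and $1\le a,b\le p$, where layer $T$ keeps only $b=1$. Nodes in layer $1$ have the parent $0$. For $t\ge2$, node $(t,a,b)$ has the parents $(t-1,c,a)$ for $c=1,\dots,p$. The parents of the outcome are the $p$ nodes of layer $T$.

The weight vector of $(t,a,b)$ does not depend on $b$. Call it $x_{t,a}$, and let $\bar x_t$ and $D_t$ be the mean and dispersion of $x_{t,1},\dots,x_{t,p}$. These depend only on the noise in layers before $t$.

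Condition on that noise, with $t<T$. The vectors $x_{t+1,1},\dots,x_{t+1,p}$ use disjoint parent sets, so they are independent copies of the vector $w$ in Lemma 3. Their expected dispersion is $1-1/p$ times the total variance of $w$. Hence
$$\mathbb ED_{t+1}=\Big(1-\frac1p\Big)\,\mathbb E\big[\gamma(1-\gamma)\|\bar x_t\|^2+\kappa D_t\big].$$
Since $x_{1,a}=u$, we get $\mathbb ED_2=(1-1/p)\gamma(1-\gamma)\|u\|^2$ and $\mathbb ED_T\ge\lambda_p^{T-2}\,\mathbb ED_2$. A final application of Lemma 3 gives
$$\mathbb E\|w_n\|^2\ge\kappa\,\mathbb ED_T\ge\gamma(1-\gamma)\lambda_p^{T-1}\|u\|^2 .$$
The last assertion follows from $\lambda_p>(p-1)d/(m-pd)$. ∎

## D Proof of Theorem 3

### D.1 Graphs with a direct edge

We use the following theorem of Blyth (1951) and Hodges and Lehmann (1951). If $U\sim\mathcal N(t,s^2)$ with $s$ known and $t\in\mathbb R$ unknown, then no estimator based on $U$ has mean squared error at most $s^2$ for all $t$ and less than $s^2$ for some $t$.

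**Uniqueness.** For $z=0$, OLS has zero excess risk and the claim is immediate. For $z\ne0$, consider the submodel in which all $\sigma_j=1$ and the only possibly nonzero coefficient is
$$A_{0n}=t\,(\mathbf Z_0^\top\mathbf Z_0)^{-1}z/\|u\|^2,\qquad t\in\mathbb R.$$
The target is $\theta^\top z=t$. We have $\mathbf Y=tu/\|u\|^2+\mathbf N_n$, and the privileged data are independent noise. Thus $U=\hat h_C(z)\sim\mathcal N(t,\|u\|^2)$ is sufficient for $t$.

Let $U'$ be the prediction of a safe learner, and suppose $U'\ne U$ with positive probability under some parameter of the full model. The data densities are positive, so the same is true for every $t$. Then, for every $t$,
$$\mathbb E_t\Big(\frac{U+U'}2-t\Big)^2=\tfrac12\mathbb E_t(U-t)^2+\tfrac12\mathbb E_t(U'-t)^2-\tfrac14\mathbb E_t(U-U')^2<\|u\|^2 .$$
Conditioning $(U+U')/2$ on the sufficient statistic $U$ cannot increase this risk, which contradicts the theorem above. So $U'=U$ almost surely under every parameter.

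**Unbiased learners under a design law.** Let $A_{0n}$ range over $\mathbb R^d$ in the same submodel. Given the design, the OLS coefficient vector is complete and sufficient. The conditional expectation of an unbiased $U'$ given this vector is therefore $U$. Integrating over the design law gives, in this submodel,
$$\mathcal E(\mathscr A)=\mathcal E(\mathscr A_C)+\mathbb E(U'-U)^2 .$$
Positivity of the densities now proves the remark after Corollary 1.

**The lost gain.** Suppose $i\ge1$ and $0\notin\mathrm{pa}(i)$. Put identity coefficients on a path from $i$ to $n$, with the first unit vector on its last edge, and zero coefficients elsewhere. Set $\sigma_j=\eta$ on the nodes of this path after $i$, and $\sigma_j=1$ otherwise. Then $\mathbf W_i$ is standard Gaussian, so $\mathbb E\|H_iu\|^2\le(pd/m)\|u\|^2$. Since $V\ge1$, equation (2) and Lemma 2 give
$$\frac{\mathcal E(\mathscr A_G)}{\mathcal E(\mathscr A_C)}\le\big(\sqrt{pd/m}+\sqrt{\delta_m}\big)^2+n\eta^2(1+\delta_m).$$
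The right side tends to $n\eta^2$, and $\eta>0$ is arbitrary. ∎

### D.2 Graphs without a direct edge

Fix $z\ne0$ and define
$$\Gamma=\frac{\mathbf Z_0^\top\mathbf Z_0}m,\qquad \omega_j=\frac{\sigma_j^2\|\tau_j\|^2}V,\qquad g_j=\frac{\mathbb E\|(I-H_j)u\|^2}{\|u\|^2}.$$
The $\omega_j$ sum to one. The *relative risk* of a learner on a data set is its excess risk divided by that of OLS on the same data set.

**Lemma 4.** *There are numbers $g_j^*\in[0,1]$, depending only on the parameters, $\Gamma$ and $z$, such that for all $m\ge m_0$,*
$$(1-m_0/m)\,g_j^*\le g_j\le g_j^*.$$
*If $0\notin\mathrm{pa}(j)$, then $g_j^*>0$.*

*Proof.* If $0\in\mathrm{pa}(j)$, then $g_j=0$ and we take $g_j^*=0$. Otherwise, $\mathbf W_j=\mathbf Z_0\Theta+\mathbf R$, where $\mathbf R$ has $r\le pd$ columns and i.i.d. $\mathcal N(0,\Sigma)$ rows with $\Sigma\succ0$.

Multiply $\mathbf W_j$ on the right by $\Sigma^{-1/2}$. Then rotate the rows so that $\mathbf Z_0$ consists of $\sqrt m\,\Gamma^{1/2}$ above a zero block. Now $u/\|u\|=(e,0)$, where $e$ is the unit vector along $\Gamma^{-1/2}z$. The first $d$ rows of $\mathbf W_j$ form a matrix $a$, equal to $\sqrt m\,M$ plus standard Gaussian noise, where $M=\Gamma^{1/2}\Theta\Sigma^{-1/2}$. The other rows form an independent standard Gaussian matrix $b$. Thus
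$$g_j=\mathbb E\min_x\big(\|e-ax\|^2+\|bx\|^2\big)=\mathbb E\,e^\top\big(I+a(b^\top b)^{-1}a^\top\big)^{-1}e .$$
Bounding the expected minimum by the minimum of expectations gives
$$g_j\le\min_x\big(\|e-\sqrt mMx\|^2+m\|x\|^2\big)=e^\top(I+MM^\top)^{-1}e=:g_j^* .$$
Convexity of the matrix inverse gives
$$g_j\ge e^\top\Big(I+\frac{mMM^\top+rI}{m-d-r-1}\Big)^{-1}e\ge\frac{m-d-r-1}m\,g_j^*,$$
and $d+r+1\le m_0$. ∎

**Two learners.** Let $s=\omega_ng_n^*$, which is positive because $0\notin\mathrm{pa}(n)$. Let $\rho_m$ be the relative risk of $\mathscr A_G$. By Lemma 2 and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$,
$$\|w_j\|^2=\|u\|^2+\|y_j\|^2-\|(I-H_j)(u+y_j)\|^2\le\|u\|^2+2\|y_j\|^2-\tfrac12\|(I-H_j)u\|^2 .$$
With (2) and Lemma 4, this gives
$$\rho_m\le1+2\delta_m-s/4\qquad(m\ge2m_0).\tag{5}$$
Lemma 2 also gives $\big|\|w_j\|_{L^2}-\|H_ju\|_{L^2}\big|\le\sqrt{\delta_m}\,\|u\|$. Hence, uniformly in $\Gamma$,
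$$\rho_m=\sum_j\omega_j(1-g_j^*)+o(1).\tag{6}$$

The two-step learner $\hat h_2(z)=u^\top H_n\mathbf Y$ has error
$$\sum_{j<n}\tau_j^\top\mathbf N_j^\top u+\mathbf N_n^\top H_nu.$$
It is unbiased, and its relative risk is
$$1-\omega_ng_n\le1-s/2\qquad(m\ge2m_0).\tag{7}$$

**Construction.** For $m<5m_0$, use OLS. Otherwise, let $\ell=m-3m_0\ge2m_0$. Choose an orthogonal matrix $O$, depending only on $\mathbf Z_0$, such that $O\mathbf Z_0$ splits into four blocks with $m_0,m_0,m_0,\ell$ rows and Gram matrices $m_0\Gamma,m_0\Gamma,m_0\Gamma,\ell\Gamma$. Such an $O$ exists because two $m\times d$ matrices with equal Gram matrices differ by an orthogonal map. The requirement on $O$ is unchanged if $\Phi$ is replaced by $B\Phi$.

Multiply all data matrices by $O$. By rotation invariance of the noise, the four blocks are independent data sets from the original system. Let $r$ be the number of columns of $\mathbf W_n$, and compute:

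- from block 1, $\ S_1=\min\{\|(I-H_n)x\|^2:x\in\mathrm{col}(\mathbf Z_0),\ \|x\|=1\}$;
- from block 2, $\ S_2=\|(I-H_n)\mathbf Y\|^2/(m_0-r)$;
- from block 3, $\ S_3=(m_0-d-2)/\|(I-H(\mathbf Z_0))\mathbf Y\|^2$.

Set $\pi=\min\{1,\ S_1S_2S_3/(16\delta_\ell)\}$. With superscripts denoting blocks, return
$$\hat h=\frac{m_0}m\sum_{b=1}^3\hat h_C^{(b)}+\frac\ell m\Big(\pi\,\hat h_G^{(4)}+(1-\pi)\,\hat h_2^{(4)}\Big).\tag{8}$$
The weight $\pi$ does not depend on $z$, so $\hat h$ is linear in $z$.

**Safety.** By Lemma 4, $\mathbb ES_1\le g_n^*$. The residual sums of squares in blocks 2 and 3 have laws $\sigma_n^2\chi^2_{m_0-r}$ and $V\chi^2_{m_0-d}$. Hence $\mathbb ES_2=\sigma_n^2$ and $\mathbb ES_3=1/V$. By independence,
$$\mathbb E\pi\le\frac s{16\delta_\ell}.$$

Given blocks 1–3, the mixture in (8) is unbiased. So $\hat h$ is unbiased, and the errors of its two terms are uncorrelated. OLS on a block of $l$ rows has excess risk $Vz^\top\Gamma^{-1}z/l$. The relative risk of $\hat h$ is therefore
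$$\frac{3m_0}m+\frac\ell m\,\tilde\rho,\tag{9}$$
where $\tilde\rho$ is the relative risk of the mixture on block 4, averaged over $\pi$. By convexity of the squared error, (5) and (7),
$$\tilde\rho\le1-\frac s4+2\delta_\ell\,\mathbb E\pi\le1-\frac s8<1 .$$
This proves strict improvement for $z\neq0$. At $z=0$, both learners have zero excess risk.

**Efficiency.** Fix the parameters and let $\Gamma\to\Gamma_\infty\succ0$. By rotation invariance within blocks, the law of $S_1S_2S_3$ depends on the design and on $m$ only through $\Gamma$. Realize this law with fixed noise, taking each block design to be $\sqrt{m_0}\,\Gamma^{1/2}$ above a zero block.

At $\Gamma_\infty$, the matrix $[\mathbf Z_0,\mathbf W_n,\mathbf Y]$ of each of these blocks almost surely has full column rank, because $0\notin\mathrm{pa}(n)$ and $d+r+1\le m_0$. Thus $S_1S_2S_3$ is almost surely positive and continuous in $\Gamma$ at that point. Since $\delta_\ell\to0$, it follows that $\mathbb E\pi\to1$.

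Convexity and (7) give $\tilde\rho\le(\mathbb E\pi)\rho_\ell+1-\mathbb E\pi$. Block 4 and the full data set have the same $\Gamma$, so (6) gives $\rho_\ell-\rho_m\to0$. Hence (9) is at most $\rho_m+o(1)$, which is efficiency. ∎
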